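\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[square,numbers]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{mech}{Mechanism}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Sampling the Base-2 Exponential Mechanism with One Random Digit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The privacy proof of the exponential mechanism is about real numbers, and a floating-point program need not inherit it. Ilvento showed that in base 2 the mechanism has an exact implementation, at a precision fixed in advance, whose running time and use of randomness reveal nothing except with probability $2^{-k}$. That proof analyzes a rejection sampler whose acceptance probability depends on the database.

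In this work, we give a shorter, self-contained proof of the same guarantees, using a sampler that never rejects. We scale the cumulative probabilities by a power of two, choose a single random position $G$ with $\Pr[G=j]=2^{-j}$, and round each value up or down according to its $G$th binary digit. The output distribution is exact because a number is the sum of its binary expansion. The timing guarantee holds because no branch depends on the database.

The same sampler gives more. With a constant factor more precision, the output and the running time together satisfy pure differential privacy, with no increase in the privacy parameter.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{dwork2006} promises each person in a database that their record has little effect on the probability of any published result. The promise covers unlikely results as well as likely ones, which makes it sensitive to numerical error. A program that rounds a small probability to zero on one database, and not on a neighboring one, has broken it. Mironov found a failure of this kind in floating-point implementations of the Laplace mechanism \cite{mironov2012}.

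Ilvento \cite{ilvento2020} found such failures in the exponential mechanism of McSherry and Talwar \cite{mcsherry2007}, and showed how to avoid them. For a dense family of privacy parameters, the mechanism can be run exactly, at a precision determined by public information. Non-integer utilities can be rounded at random with no privacy penalty, and the probability of a useful timing or randomness side channel can be reduced to $2^{-k}$ for any chosen $k$. This main result is Proposition 3.9 of \cite{ilvento2020}, together with the precision, rounding and randomness guarantees of its Lemmas 3.4, 3.5 and 3.7.

In this work, we prove that result again (Theorem \ref{thm:main}). It is established by exhibiting a program, and we simplify the proof by simplifying the program. The inputs and the target distribution stay the same, the weights are rescaled, and the sampling routine is replaced. Our contributions are (1) a sampler whose exactness follows from one identity and whose control flow depends only on its coins; (2) a complete proof of the guarantees above, with less precision and fewer random bits; and (3) pure DP for the output and running time jointly. No proof below relies on a cited result.

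\subsection{Differential Privacy Preliminaries}

Two databases are \textit{adjacent}, written $d\sim d'$, if they differ in one entry. Following \cite{ilvento2020}, we measure privacy loss in base 2.

\begin{definition}[Base-2 Differential Privacy]
A mechanism $\M$ is $\eta|_2$-DP if $\Pr[\M(d)\in C]\le 2^{\eta}\Pr[\M(d')\in C]$ for every $d\sim d'$ and every set $C$ of outputs. This is pure $\varepsilon$-DP with $\varepsilon=\eta\ln 2$.
\end{definition}

Our programs use integer registers and independent fair coins. A comparison $\one[\,\cdot\,]$ is an arithmetic operation with value $0$ or $1$. The \textit{trace} of a run is the sequence of instructions executed, without their operands, so it determines both the running time and the number of coins used. As in \cite{ilvento2020}, we consider timing channels due to program logic, and not those inside a single arithmetic operation. We assume that evaluating, clamping and rounding a utility has a fixed trace. Some such assumption is needed in any treatment, since the utility function could otherwise leak the database by itself.

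We draw on several earlier works. First, Balcer and Vadhan build DP mechanisms from integer arithmetic by choosing convenient privacy parameters and clearing denominators \cite{balcer2017}, and we treat the weights in the same way. Second, there is a classical way to flip one coin of bias $\xi$, which is to return the binary digit of $\xi$ at a geometrically distributed position. It is implicit in the work of Knuth and Yao \cite{knuth1976} and is used by Flajolet, Pelletier and Soria \cite{flajolet2011}, and Lumbroso treats rational $\xi$ \cite[Appendix B]{lumbroso2013}. This is the closest antecedent of our sampler. The step we add is to use \textit{the same position for all the cumulative probabilities}, on a grid fine enough that they stay in order. In the standard exact samplers for many outcomes \cite{knuth1976,han1997,saad2020}, the distribution of the number of coins depends on the weights. Finally, Ben Dov, David, Naor and Tzalik \cite{bendov2023} and Ratliff and Vadhan \cite{ratliff2025} study the joint privacy of output and running time. Their transformations apply far more generally than our Proposition \ref{prop:joint}, but they change the output distribution slightly and increase $\varepsilon$.

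\subsubsection*{The Exponential Mechanism.}

Let $O=\{o_1,\dots,o_n\}$ be a public set of outcomes, and let $u(d,o)$ be a real-valued utility, with smaller values preferred. Its sensitivity $\Delta u$ is the supremum of $|u(d,o)-u(d',o)|$ over $o\in O$ and $d\sim d'$.

\begin{mech}[Base-2 Exponential Mechanism \cite{mcsherry2007,ilvento2020}]\label{mech:exp}
On database $d$, output $o\in O$ with probability proportional to $2^{-\eta u(d,o)}$.
\end{mech}

\section{Locating the Difficulty}\label{sec:difficulty}

The difficulty lies in normalizing the weights. A bounded number of fair coins cannot produce a probability such as $1/3$, so an exact sampler needs an unbounded loop. In \cite{ilvento2020} this loop is a rejection step. The program finds the least power of two at or above the total weight, draws values below that power until one falls below the total, and then eliminates outcomes one bit at a time. The proof has to show that the elimination is correct, that the finite sample behaves like an infinitely precise one, that too little precision is detected, and that rejection is unlikely enough on every database.

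Working with integers shortens that argument, but the rejection step remains. One must still fit the proposal range to a private total, identify the distribution of the first accepted value, and bound a stopping time that depends on the data. This dependence is a real leak. Awan and Rao show that if the acceptance probabilities on two adjacent databases differ, then the number of trials is not $\varepsilon$-DP for any $\varepsilon$ \cite[Proposition 9]{awan2023}.

Another known method proposes a uniform outcome and accepts it with probability equal to its weight divided by the largest weight \cite{mckenna2020}. It can be made exact with the coins of Canonne, Kamath and Steinke \cite{canonne2020}, and its output distribution is easy to verify. However, its acceptance probability can be close to $1/n$. Padding it to reach the $2^{-k}$ guarantee takes on the order of $nk$ proposals of $\log_2 n$ bits each, which in general exceeds the randomness used in \cite{ilvento2020}.

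We avoid these steps by running the unbounded loop \textit{without looking at the weights}. Its only job is to produce a geometric random variable.

\section{Sampling the Exponential Mechanism Without Rejection}

The proof has three ingredients:
\begin{enumerate}
\item Integer weights: one public scaling factor makes every weight a bounded positive integer.
\item Clamping and rounding: neither can break an integer bound on the sensitivity.
\item Normalized sampling: one random digit position rounds all the cumulative probabilities without bias and keeps them in order.
\end{enumerate}
The first two are compact forms of arguments in \cite{balcer2017,ilvento2020}. The third replaces the analysis described in Section \ref{sec:difficulty}.

\subsection{Integer weights}\label{sec:weights}

We use the public parameters of \cite{ilvento2020}. These are a bound $o_{max}\ge n$, integers $u_{min}\le u_{max}$, and a privacy parameter $\eta=-z\log_2(x/2^y)$, where $x,y,z$ are positive integers and $x\le 2^y$. Writing $b_x$ for the bit length of $x$, the precision allowed there is
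\[
p:=\bigl(\max(1,|u_{min}|)+\max(1,|u_{max}|)\bigr)\,z(y+b_x)+o_{max}.
\]
Put
\[
A:=x^z,\qquad B:=2^{yz},\qquad R:=u_{max}-u_{min},\qquad q:=yzR+\lceil\log_2 n\rceil .
\]
The first factor in $p$ is at least $\max(R,2)$, so $q+2\le p$. To an integer $v\in[u_{min},u_{max}]$ we assign the weight
\begin{equation}\label{eq:weight}
w(v):=A^{\,v-u_{min}}B^{\,u_{max}-v}.
\end{equation}
Since $A/B=2^{-\eta}\le1$, this is an integer in $[1,B^R]$ proportional to $2^{-\eta v}$. Any $n$ such weights therefore have total at most $nB^R\le 2^q$.\footnote{The scaling also handles negative utilities. For $2^{-\eta}=3/4$ and $v=-1$, the unscaled weight $4/3$ has no finite binary expansion.}

\subsection{Clamped and rounded utilities}

A \textit{rounding rule} is a nondecreasing map $\rho:\mathbb{R}\to\mathbb{Z}$ with $\rho(0)=0$ and $\rho(\xi+1)=\rho(\xi)+1$. Such a map fixes every integer. Randomized rounding is the rule $\xi\mapsto\lfloor\xi+\sigma\rfloor$ with $\sigma$ uniform in $[0,1)$. An implementation draws $\sigma$ to a fixed number of bits, and however few bits it uses, the result is still a rounding rule.

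\begin{mech}[Clamped and Rounded Exponential Mechanism]\label{mech:round}
Draw rounding rules $(\rho_o)_{o\in O}$ from any distribution that does not depend on the database. Run Mechanism \ref{mech:exp} with the integer utilities
\[
v(d,o):=\rho_o\bigl(\bar u(d,o)\bigr)\in[u_{min},u_{max}],
\qquad\text{where }\ \bar u:=\min(\max(u,u_{min}),u_{max}).
\]
\end{mech}

\noindent When $u$ is integer-valued, this is just Mechanism \ref{mech:exp} on the clamped utility $\bar u$.

\begin{lemma}\label{lemma:privacy}
If $\Delta u\le\alpha$ for an integer $\alpha$, then Mechanism \ref{mech:round} is $2\alpha\eta|_2$-DP.
\end{lemma}

\begin{proof}
Fix the rules and let $d\sim d'$. Clamping does not increase distances, so
\[
v(d,o)\le\rho_o\bigl(\bar u(d',o)+\alpha\bigr)=v(d',o)+\alpha,
\]
and likewise with $d$ and $d'$ exchanged. Each weight, and hence the total weight, changes by a factor of at most $2^{\alpha\eta}$ in either direction. Each output probability thus changes by a factor of at most $2^{2\alpha\eta}$. Now average over the rules.
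\end{proof}

\subsection{Normalized sampling from one digit}

For a real number $\xi\ge0$ and an integer $j\ge1$, let
\[
[\xi]_j:=\lfloor\xi\rfloor+\bigl(\lfloor 2^j\xi\rfloor\bmod 2\bigr)
\]
be the integer part of $\xi$ plus its $j$th binary digit after the point. If $\Pr[G=j]=2^{-j}$ for $j\ge1$, then the binary expansion of $\xi$ says precisely that
\begin{equation}\label{eq:digit}
\E\,[\xi]_G=\xi .
\end{equation}

\begin{lemma}\label{lemma:sample}
Let $w_1,\dots,w_n$ be positive integers with total $t\le2^m$, and let $c_i:=w_1+\dots+w_i$, with $c_0=0$. Draw $G$ as above and, independently, $s$ uniformly from $\{0,\dots,2^m-1\}$. Put $a_i:=[2^mc_i/t]_G$. Then exactly one index $I$ satisfies $a_{I-1}\le s<a_I$, and $\Pr[I=i]=w_i/t$.
\end{lemma}

\begin{proof}
The numbers $2^mc_i/t$ increase in steps of at least $1$, and hence so do their integer parts. Adding $0$ or $1$ to each cannot reverse their order, so $0=a_0\le a_1\le\dots\le a_n=2^m$. Thus $I$ is well defined, and by \eqref{eq:digit},
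\[
\Pr[I=i]=2^{-m}\,\E(a_i-a_{i-1})=\frac{c_i-c_{i-1}}{t}=\frac{w_i}{t}.\qedhere
\]
\end{proof}

For example, take three weights equal to $1$ and $m=2$. The values to be rounded are $4/3=(1.0101\ldots)_2$ and $8/3=(10.1010\ldots)_2$. With probability $2/3$ the position $G$ is odd, and the four values of $s$ are shared among the outcomes as $(1,2,1)$. Otherwise they are shared as $(2,0,2)$. Each outcome receives $4/3$ of them on average.

\subsection{Assembling the mechanism}

Algorithm \ref{alg:main} applies Lemma \ref{lemma:sample} to the weights \eqref{eq:weight}. It finds binary digits by doubling and subtracting, so it needs no division instruction. As in \cite{ilvento2020}, the unbounded loop is made to run at least $k$ times.

\begin{algorithm}[htbp]
\caption{Base-2 exponential mechanism from one random digit}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Inputs:} the parameters of Section \ref{sec:weights}, $O$, $u$, an integer $k\ge1$, and a database $d$.
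\Statex \textbf{Output:} an element of $O$. The grid parameter is $m=q$ unless stated otherwise.
\State \textbf{if} registers of $\max(p,m+1)$ bits are unavailable \textbf{then return} error \label{line:error}
\State $f\gets1$;\ \ $G\gets1$;\ \ $L\gets0$
\While{$L<k$ or $f=1$} \label{line:while}
  \State $f\gets f\cdot\textsc{Coin}()$;\ \ $G\gets G+f$;\ \ $L\gets L+1$
\EndWhile
\State $s\gets$ the integer spelled by $m$ fresh coins
\State Draw the rounding rules and set $c_0\gets0$
\For{$i=1,\dots,n$}
  \State $e\gets v(d,o_i)-u_{min}$
  \State $c_i\gets c_{i-1}+\prod_{j=1}^{R}\bigl(B-(B-A)\one[j\le e]\bigr)$ \Comment{The product is $A^eB^{R-e}$.} \label{line:weight}
\EndFor
\State $t\gets c_n$
\For{$i=1,\dots,n-1$}
  \State $r\gets c_i$;\ \ $a_i\gets0$
  \For{$j=1,\dots,m+L$}
    \State $b\gets\one[2r\ge t]$;\ \ $r\gets2r-bt$ \Comment{$b$ is the $j$th digit of $c_i/t$.} \label{line:digit}
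    \State \textbf{if} $j\le m$ \textbf{then} $a_i\gets2a_i+b$ \textbf{else} $a_i\gets a_i+b\cdot\one[j=m+G]$
  \EndFor
\EndFor
\State \textbf{return} $o_I$, where $I=1+\sum_{i=1}^{n-1}\one[a_i\le s]$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $u_{min},u_{max},o_{max},\eta,O,k$, the function $u$ and the distribution of the rounding rules be chosen independently of the database. Suppose that $\Delta u\le\alpha$ for an integer $\alpha$. If $p$-bit registers are unavailable, Algorithm \ref{alg:main} reports an error before reading the database. Otherwise it halts with probability one, and the following hold.
\begin{enumerate}
\item \textup{(Exactness and privacy.)} The output has exactly the distribution of Mechanism \ref{mech:round} and is $2\alpha\eta|_2$-DP. For integer-valued $u$, this is the exponential mechanism on the clamped utility.
\item \textup{(Precision.)} Given the rounded utilities, the algorithm only adds, subtracts, multiplies and compares integers. Loop counters aside, these have at most $p$ bits, so no operation is inexact.
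\item \textup{(Side channels.)} There is a fixed trace $\tau$ such that, outside an event of probability $2^{-k}$ determined by the coins alone, the trace is $\tau$ on every database. In particular, the pair (output, trace) is within total variation distance $2^{-k}$ of (output, $\tau$).
\item \textup{(Randomness.)} For every integer $\ell\ge k$, with probability at least $1-2^{-\ell}$ the algorithm uses at most $p+\ell$ coins besides those spent on the rounding rules.
\end{enumerate}
\end{theorem}

\begin{proof}
The loop at Line \ref{line:while} ends almost surely, with $G$ equal to the position of the first zero coin and $L=\max(G,k)$. Thus $\Pr[G=j]=2^{-j}$. For $i<n$ we have $c_i<t$, so the $j$th pass through Line \ref{line:digit} leaves $r=2^jc_i\bmod t$ and sets $b$ to the $j$th binary digit of $c_i/t$. The first $m$ digits spell $\lfloor2^mc_i/t\rfloor$, and digit $m+G$ is added to it. Hence $a_i=[2^mc_i/t]_G$. The weights are those of \eqref{eq:weight}, so $t\le2^m$, and Lemmas \ref{lemma:sample} and \ref{lemma:privacy} give (1).

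The partial products in Line \ref{line:weight} and the numbers $c_i$, $2r$, $a_i$ and $s$ are all less than $2^{m+1}\le2^p$, and $A\le B<2^p$. This gives (2).

No branch depends on the database, and the trace is determined by $L$ and the public parameters. Rounding aside, the number of coins is $m+L$. Since $L\ge k$ and $\Pr[L>\ell]=2^{-\ell}$ for $\ell\ge k$, both (3) and (4) follow.
\end{proof}

\subsubsection*{Timing Channels Beyond $2^{-k}$}

The proof of the main result is now complete. We add that even the exceptional runs reveal very little. The trace alone has the same distribution on every database, but an adversary also sees the output, and the two can be correlated, as in the example above. Since $|[\xi]_j-\xi|\le1$, in the setting of Lemma \ref{lemma:sample} we have
\begin{equation}\label{eq:conditional}
\Bigl|\Pr[I=i\mid G=j]-\frac{w_i}{t}\Bigr|\le2^{1-m}\qquad\text{for all } i,j .
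\end{equation}
As $w_i/t\ge2^{-m}$, this gives $\Pr[G>k\mid I=i]\le3\cdot2^{-k}$. So if the algorithm is run with $k+2$ in place of $k$, the $2^{-k}$ bound holds even conditionally on any particular output. A finer grid removes the exceptional probability from the privacy guarantee altogether.

\begin{proposition}\label{prop:joint}
Under the hypotheses of Theorem \ref{thm:main}, run Algorithm \ref{alg:main} with $m=2q+y+2$, registers of $3p$ bits, and any $k\ge1$. The output still has exactly the distribution of Mechanism \ref{mech:round}, and the pair (output, trace) is $2\alpha\eta|_2$-DP.
\end{proposition}

\noindent The reason is that the privacy inequality of the exponential mechanism has enough slack to absorb \eqref{eq:conditional}. The calculation is in the Appendix.

\section{Implementation Costs}

\subsubsection*{Precision and randomness}
The sampler works with integers of $q+1$ bits. This grows logarithmically in the number of outcomes, where $p$ grows linearly, and it depends only on the width of the utility range. A typical run uses $q+k$ coins, compared with about $kp$ for the padded rejection sampler. To use the sampler on weights from another source, the only precision check needed is $t\le2^m$.

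\subsubsection*{Running time}
A typical run takes $O(n(p+k))$ register operations, which is more than the single-pass variant in \cite{ilvento2020} needs. If exact integer quotients are available, all the required digits of $c_i/t$ can be read from $\lfloor2^{m+L}c_i/t\rfloor$. The digit loop then becomes one quotient per outcome, on integers of at most $2m+L$ bits. We have not benchmarked either version.

\section{Discussion and future work}

The exact implementation of the base-2 exponential mechanism rests on two facts about $[\xi]_G$: it has mean $\xi$, and it preserves the order of numbers at least $1$ apart. Because $G$ is drawn without reference to the data, the timing analysis reduces to the tail of one geometric variable. The output distribution is unchanged, so the accuracy analysis of randomized rounding in \cite{ilvento2020} applies as before.

Our timing guarantees concern instruction traces. Carrying them over to physical time requires constant-time integer arithmetic and utility evaluation. A machine-checked implementation with those components would be a natural next step.

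\appendix
\section{Appendix}

\subsubsection*{Joint Privacy of Output and Trace}

\begin{proof}[Proof of Proposition \ref{prop:joint}]
Since $q+2\le p$ and $y\le p$, we have $m+1\le3p$, so the registers suffice. Exactness used only $t\le2^m$, which still holds.

Fix the rounding rules. If $\alpha\eta=0$, adjacent databases have the same weights, and privacy is immediate. Otherwise $\alpha\ge1$ and $x\le2^y-1$, so
\[
\theta:=2^{-2\alpha\eta}=(x/2^y)^{2\alpha z}\le1-2^{-y}.
\]
Fix $d\sim d'$ and an index $i$. Let $w,t$ be the weight of $o_i$ and the total weight on $d$, and let $w',t'$ be the same quantities on $d'$. By the proof of Lemma \ref{lemma:privacy},
\[
w\le2^{\alpha\eta}w'\qquad\text{and}\qquad t'-w'\le2^{\alpha\eta}(t-w).
\]
Multiply these inequalities and divide by $tt'$. With $P=w/t$ and $P'=w'/t'$, we obtain $\theta P(1-P')\le P'(1-P)$. As $P,P'\ge2^{-q}$, this rearranges to
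\[
P'-\theta P\ \ge\ (1-\theta)PP'\ \ge\ 2^{-y-2q}\ =\ 2^{2-m}.
\]
By \eqref{eq:conditional}, conditioning on $G=j$ moves each of $P$ and $P'$ by at most $2^{1-m}$. Therefore
\[
\theta\,{\Pr}_{d}[I=i\mid G=j]\ \le\ {\Pr}_{d'}[I=i\mid G=j]\qquad\text{for every } j\ge1 .
\]
Multiplying by $\Pr[G=j]=2^{-j}$ and averaging over the rules shows that $(I,G)$ is $2\alpha\eta|_2$-DP. The pair (output, trace) is a fixed function of $(I,G)$, so it is $2\alpha\eta|_2$-DP as well.
\end{proof}

\end{document}
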